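# Minimal Randomization in Tests of Conditional Moment Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, I determine how much a Gaussian critical value must be randomized for the maximum of $N$ studentized moment estimates to give a test with correct asymptotic size. Let $\beta$ be the width of the randomization and $b$ the largest weight that a studentized estimate puts on one observation. For independent bounded disturbances with known or accurately estimated variances, the condition $b\log N=o(\beta+1/\sqrt{\log N})$ is sufficient under any correlation among the estimates. Provided $N\to\infty$ and $b^2\log N\to0$, it is also necessary for validity under all bounded distributions, both for the multiscale kernel statistic of Chetverikov (2012) on a regular design and for $N$ unconditional moments. In the latter case, any fixed $\beta>0$ extends the range of the Gaussian multiplier bootstrap from $\log N=o(n^{1/3})$ to $\log N=o(n^{1/2})$. The main tool is a new invariance principle. If independent centered vectors with coordinates bounded by $B$ are replaced by Gaussian vectors with the same covariances, the expected largest coordinate of their sum changes by at most $200B\log N$.

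**Keywords:** Conditional Moment Inequalities, Randomized Test, Invariance Principle.

## 1 Introduction

Conditional moment inequalities (CMI) are commonly tested by computing many weighted averages of the data and asking whether the largest is too large. Let $m$ be a known $\mathbb R^p$-valued function, and consider the null hypothesis
$$E[m(X,W,\theta_0)\mid X]\le0\quad a.s.\tag{1.1}$$
Chetverikov (2012) tests (1.1) with the maximum of $N$ studentized kernel estimates, taken over locations, bandwidths and components of $m$. He simulates the critical value from Gaussian disturbances. An unusual feature of his test is that the critical value is then drawn at random from an interval of length $\beta$.

In that paper, randomization is a device that makes the Lindeberg method work. Its price is the condition $\beta^{10}nh_{\min}^{3d}/(\log n)^4\to\infty$, where $n$ is the sample size, $d$ the dimension of $X$, and $h_{\min}$ the smallest bandwidth. I ask whether randomization is more than a proof device. Can it rescue a Gaussian critical value that would otherwise be wrong, and how much of it is needed?

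It can, and the amount is as follows. Let $b$ be the largest weight of one observation in a studentized estimate. For bounded disturbances and accurately estimated variances, the test has correct asymptotic size if
$$b\log N=o(\omega),\qquad\text{where }\ \omega=\beta+(\log N)^{-1/2}.\tag{1.2}$$
The left side bounds how far non-normality can move the maximum. The right side is the scale on which the test does not notice such a move. It consists of the added randomization and the smallest possible spread of a Gaussian maximum.

Condition (1.2) cannot be improved. Consider the kernel statistic with a regular design, fixed $p$, polynomially small $h_{\min}$, and $nh_{\min}^d\gg\log n$. The deterministic test is valid for all bounded disturbances exactly when $nh_{\min}^d\gg(\log n)^3$. With a fixed $\beta>0$, the exact condition is $nh_{\min}^d\gg(\log n)^2$. For the Gaussian multiplier bootstrap with $N$ bounded unconditional moments and $\log N=o(n)$, the two conditions are $\log N=o(n^{1/3})$ and $\log N=o(n^{1/2})$.

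Sufficiency rests on an inequality of separate interest. Let $Z$ be a sum of independent centered vectors in $\mathbb R^N$ with coordinates bounded by $B$, and let $G$ be centered Gaussian with the same covariance matrix. Then for every $y\in\mathbb R^N$,
$$\big|E\max_j(y_j+Z_j)-E\max_j(y_j+G_j)\big|\le200\,B\log N.\tag{1.3}$$
The bound involves neither the number of summands nor the covariance matrix, and it is sharp up to the constant.

The literature on Gaussian approximation of maxima is large. To compare results, take $B\asymp n^{-1/2}$, so that (1.3) is of order $(\log^2N/n)^{1/2}$. The method of Chatterjee (2005a), which Chetverikov (2012) uses, gives $(\log^4N/n)^{1/6}$. The best result I know for unrestricted covariance matrices is the coupling of Koike (2021), which builds on Deng and Zhang (2020) and is the one used recently by Vijaykumar (2026). It places the two maxima within about $(\log^3N/n)^{1/4}$ of each other. Chernozhukov, Chetverikov, Kato and Koike (2022) study critical values raised by a small constant, as in Andrews and Shi (2013), and their best bound also requires $\log^3N=o(n)$. Such results allow unbounded data. For subexponential coordinates, I obtain (1.3) with an extra factor of order $\log n$. In the special case of i.i.d. disturbances, $d=p=1$, and a kernel of bounded variation, an error of order $b\log n$ already follows from Komlós, Major and Tusnády (1976).

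A related literature bounds the Kolmogorov distance, which corresponds to $\beta=0$. For unrestricted covariance matrices, Chernozhukov, Chetverikov and Kato (2013, 2017) require $\log^7N=o(n)$, and Chernozhukov, Chetverikov, Kato and Koike (2022) require $\log^5N=o(n)$. Better bounds hold under restrictions on the covariance matrix; see Fang and Koike (2021), Chernozhukov, Chetverikov and Koike (2023), and Fang, Koike, Liu and Zhao (2023). For bounded data, (1.3) gives the range $\log^3N=o(n)$ without restricting correlations. This is the exponent suggested in Remark 2.1 of Chernozhukov, Chetverikov and Kato (2017). I regard that case as a by-product. It is well known that the Kolmogorov distance need not vanish beyond this range, so no improvement of Kolmogorov bounds could give the results for larger $N$.

Section 2 gives examples, and section 3 describes the test. Section 4 states the main results. Section 5 treats many unconditional inequalities, and section 6 concludes. Proofs are in the Appendix.

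## 2 Examples

The following two models show why it is useful to allow skewed data and to leave correlations unrestricted.

**Bounds on Distribution Functions.** In the auction model of Haile and Tamer (2003), each moment function is the indicator that an ordered bid lies below a value $v$, minus a function of the covariates, up to sign. The disturbances are bounded, and they are strongly skewed when $v$ lies in a tail. On a fine grid of values of $v$, neighboring moments are almost perfectly correlated.

**Games with Multiple Equilibria.** Galichon and Henry (2011) characterize the identified set by one inequality for every set of outcomes. With $k$ outcomes, there are about $2^k$ inequalities. Their disturbances are bounded and have a covariance matrix of rank less than $k$. Here $\log N$ can be a sizable power of $n$.

## 3 The Test

Write $Y_i=m(X_i,W_i,\theta_0)=f(X_i)+\varepsilon_i$, where $f$ is the conditional mean. The analysis is conditional on the design points $X_i$, and $\Sigma_i=E[\varepsilon_i\varepsilon_i^\top]$. Throughout, $\|\cdot\|$ is the maximum norm, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. All objects may depend on $n\ge2$ unless they are called constants.

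### 3.1 The Test Statistic

Let $S$ be a set of $N\ge3$ indices. Each $s\in S$ specifies a component $j(s)\in\{1,\dots,p\}$ and weights $w_{is}\ge0$, not all zero. Put
$$\hat f_s=\sum_{i=1}^nw_{is}Y_{i,j(s)},\qquad V_s^2=\sum_{i=1}^nw_{is}^2\Sigma_{i,j(s)j(s)},\qquad b=\max_{i,s}\frac{w_{is}}{V_s}.$$
Define $\hat V_s$ in the same way from positive semidefinite estimators $\hat\Sigma_i$. The statistic is $\hat T=\max_s\hat f_s/\hat V_s$.

The *kernel statistic* of Chetverikov (2012) is the following special case. Bandwidths $h$ run over a geometric grid with a constant ratio, from a constant $h_{\max}$ down to $h_{\min}$. For each $h$, the test points form a maximal set of design points at Euclidean distances greater than $2h$ from each other. An index $s$ consists of a bandwidth $h$, a test point $x$ and a component, and $w_{is}\propto K((X_i-x)/h)$. The kernel $K$ takes values in $[0,1]$, vanishes outside the unit ball, and is bounded away from zero on the ball of radius $1/2$.

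Call the design *regular* if, for all $h\in[h_{\min}/2,2h_{\max}]$, every ball of radius $h$ around a design point contains between $C_1nh^d$ and $C_2nh^d$ design points, for constants $C_1,C_2>0$. Counting design points shows that bandwidth $h$ then has of order $h^{-d}$ test points. If the variances are bounded and bounded away from zero, it follows that
$$b\asymp(nh_{\min}^d)^{-1/2},\qquad N\asymp p\,h_{\min}^{-d}.\tag{3.1}$$

### 3.2 Critical Values

Fix a level $\alpha\in(0,1)$ and a nonincreasing, twice continuously differentiable function $g_0$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$. Let $U$ be independent of everything else, with $P\{U\ge x\}=g_0(x)$. For $\beta\ge0$, the test proceeds as follows.

1. Draw independent $\tilde Y_i\sim N(0,\hat\Sigma_i)$ and form $T^*=\max_s\sum_iw_{is}\tilde Y_{i,j(s)}/\hat V_s$.
2. Let $\hat c$ be the $(1-\alpha)$ quantile of the distribution of $T^*-\beta U$ given the data.
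3. Reject if $\hat T>\hat c+\beta U$.

This is the plug-in test of Chetverikov (2012), ignoring simulation error. I do not consider moment selection.

Let $\hat c_0$ be the critical value for $\beta=0$. Then $|\hat c+\beta U-\hat c_0|\le\beta$. Thus randomization costs no more power than lowering every moment estimate by $\beta$ standard errors. Also, every upper bound on size below applies to the deterministic test with critical value $\hat c_0+\beta$.

## 4 The Main Results

Section 4.1 lists the assumptions, and section 4.2 states the invariance principle. Sections 4.3 and 4.4 show that (1.2) is sufficient and necessary.

### 4.1 Assumptions

**Assumption 1.** *The weights are nonstochastic. The disturbances $\varepsilon_i$ are independent with mean zero, and $\Sigma_{i,jj}\ge\underline\sigma^2$ for all $i,j$ and a constant $\underline\sigma>0$.*

**Assumption 2.** *For a constant $L$, one of the following holds for all $i$, and $r_n$ is defined accordingly.*

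*(a) $Ee^{\|\varepsilon_i\|/L}\le3$ and $E[e^{\|\varepsilon_i\|/L}\varepsilon_i\varepsilon_i^\top]\preceq3\Sigma_i$. Here $r_n=Lb\log N$.*

*(b) $E\|\varepsilon_i\|^q\le L^q$ for some $q\ge2$. Here $r_n=Lb\,n^{1/q}(\log N)^{1-1/q}$.*

*(c) $Ee^{|\varepsilon_{ij}|/L}\le2$ for all $j$. Here $r_n=Lb\log n\log N$.*

Case (a) is the main one. It holds whenever $\|\varepsilon_i\|\le L$, for any $p$ and any $\Sigma_i$. It also holds, with a large $L$, for uniformly subexponential disturbances if $p$ is fixed and the eigenvalues of $\Sigma_i$ are bounded away from zero.

**Assumption 3.** *$\max_{i,j,k}|\hat\Sigma_{i,jk}-\Sigma_{i,jk}|=o_p((\log N)^{-2})$.*

When $N$ grows at most polynomially, any polynomial rate of estimation is enough. The last assumption is used only for the lower bound, with $b$ computed for unit variances.

**Assumption 4.** *(i) $N\to\infty$ and $b^2\log N\to0$. (ii) For a constant $C_0$, there is $S_0\subset S$ with $|S_0|\ge N/C_0$ such that the sets $\{(i,j(s)):w_{is}>0\}$, $s\in S_0$, are disjoint and have at most $C_0/b^2$ elements each.*

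The kernel statistic with a regular design satisfies (ii), with $S_0$ the set of indices that have bandwidth $h_{\min}$.

### 4.2 Invariance Principle

Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbb R^N$, $N\ge2$, with covariance matrices $\Omega_i$. Put $Z=\sum_i\xi_i$ and $\Omega=\sum_i\Omega_i$, let $G\sim N(0,\Omega)$, and define
$$\Delta=\sup_{y\in\mathbb R^N}\big|E\max_j(y_j+Z_j)-E\max_j(y_j+G_j)\big|.$$

**Theorem 1.** *(a) Suppose that $Ee^{\|\xi_i\|/B}\le3$ and $E[e^{\|\xi_i\|/B}\xi_i\xi_i^\top]\preceq3\Omega_i$ for all $i$, as is the case if $\|\xi_i\|\le B$. Then*
$$\Delta\le200B\log N.$$

*(b) For every $q\ge2$,*
$$\Delta\le404\Big(\sum_iE\|\xi_i\|^q\Big)^{1/q}(\log N)^{1-1/q}.$$

*(c) If $Ee^{|\xi_{ij}|/B}\le2$ for all $i,j$, then $\Delta\le CB\log n\log N$ for an absolute constant $C$.*

Part (b) with $q=3$ is the Lindeberg bound. For larger $q$, the usual Taylor expansion would require further moments to match those of the Gaussian distribution. The theorem shows that two matching moments suffice for every $q$.

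Parts (a) and (b) are sharp up to the constants. Index the coordinates by $s\in\{-1,1\}^n$, and let $\xi_{is}=Bs_i\epsilon_i$ with independent random signs $\epsilon_i$. The two expected maxima are $Bn$ and $Bn\sqrt{2/\pi}$, while $\log N=n\log2$.

The proof starts from two familiar tools: the smooth maximum used by Chatterjee (2005a), and the interpolation with leave-one-out expansions used by Chernozhukov, Chetverikov and Kato (2013). It adds two steps.

First, the gradient of the Gaussian-smoothed maximum is a vector of choice probabilities in a random utility model. These probabilities are log-concave, a fact used in economics by Caplin and Nalebuff (1991). Since they also sum to one, the third derivatives of the smoothed maximum are bounded by the Fisher information of the choice.

Second, I change variables by adding a small multiple of the log choice probabilities. This resembles the contraction of Berry, Levinsohn and Pakes (1995) and amounts to an entropic regularization. It moves the function by $O(B\log N)$. It also moves the Hessian by a multiple of the same Fisher information, with a sign that can be chosen. That term absorbs the entire error of the expansion, so nothing accumulates over observations.

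### 4.3 Size Properties of the Test

**Theorem 2.** *Let assumptions 1 and 2 hold.*

*(i) If $\hat\Sigma_i=\Sigma_i$, the rejection probability is at most $\alpha+R$ when $f\le0$ and at least $\alpha-R$ when $f=0$, where*
$$R=C\min\big\{r_n/\beta,\ (r_n\sqrt{\log N})^{1/2}\big\}$$
*and $C$ depends only on $g_0$.*

*(ii) If assumption 3 holds and $r_n=o(\omega)$, the rejection probability is at most $\alpha+o(1)$ when $f\le0$ and tends to $\alpha$ when $f=0$.*

The theorem applies along any sequence of models, so it holds uniformly over classes that satisfy the assumptions uniformly. Under assumption 2(a), the condition $r_n=o(\omega)$ is (1.2).

### 4.4 Lower Bound on the Amount of Randomization

**Theorem 3.** *Let $f=0$, and let the $\varepsilon_{ij}$ be i.i.d. from a fixed bounded distribution with mean 0, variance 1 and third moment $\kappa>0$. Let assumptions 1, 3 and 4 hold.*

*(i) If $b\log N/\omega\to\infty$, the rejection probability tends to one.*

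*(ii) If (1.2) fails, then for every $\gamma>0$, the upper limit of the rejection probability is at least $1-\gamma$ whenever $\kappa$ is large enough.*

Combining theorems 2 and 3 with (3.1) gives the exact trade-off between $\beta$ and $h_{\min}$.

**Corollary 1.** *Consider the kernel statistic with a regular design, fixed $p$, and known variances. Suppose that $h_{\min}\le n^{-c}$ for a constant $c>0$ and that $nh_{\min}^d/\log n\to\infty$. The null rejection probability is at most $\alpha+o(1)$ for every uniformly bounded array of disturbances satisfying assumption 1 if and only if*
$$\frac{nh_{\min}^d}{(\log n)^2}\Big(\beta^2+\frac1{\log n}\Big)\to\infty.$$
*The same is true for variance estimators that satisfy assumption 3 for all such arrays.*

For example, let $nh_{\min}^d=(\log n)^{5/2}$ and let the disturbances be as in theorem 3. The deterministic test rejects the true null hypothesis with probability tending to one. With the vanishing width $\beta=(\log n)^{-1/5}$, the rejection probability tends to $\alpha$.

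## 5 Models with Many Moment Inequalities

Assumption 3 is restrictive when $\log N$ is a large power of $n$. In this section, I show that the multiplier bootstrap does not need it. The setting is that of Chernozhukov, Chetverikov and Kato (2019).

Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^N$ with means $\mu_j$ and variances $\sigma_j^2>0$. The null hypothesis is $\mu\le0$. Let $\bar Y_j$ be the sample mean and $\hat\sigma_j^2=n^{-1}\sum_i(Y_{ij}-\bar Y_j)^2$. With independent standard normal multipliers $\zeta_i$, put
$$\hat T=\max_j\frac{\sqrt n\,\bar Y_j}{\hat\sigma_j},\qquad T^*=\max_j\frac{\sum_i\zeta_i(Y_{ij}-\bar Y_j)}{\sqrt n\,\hat\sigma_j},$$
and apply steps 2 and 3 of section 3.2.

**Theorem 4.** *Let $N\to\infty$ and $\log N=o(n)$.*

*(i) Suppose that $|Y_{ij}-\mu_j|\le L\sigma_j$ for a constant $L$ and that $\log N=o(\omega\sqrt n)$. Then the rejection probability is at most $\alpha+o(1)$ when $\mu\le0$ and tends to $\alpha$ when $\mu=0$.*

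*(ii) Suppose that $\log N$ is not $o(\omega\sqrt n)$. For every $\gamma>0$, there is a fixed two-point distribution with mean zero such that, if the $Y_{ij}$ are i.i.d. from it, the upper limit of the rejection probability is at least $1-\gamma$.*

The condition in (i) is $\log N=o(n^{1/3})$ for $\beta=0$ and $\log N=o(n^{1/2})$ for fixed $\beta>0$. Everywhere in the second range, some sequence $\beta\to0$ is enough.

## 6 Conclusions

I have shown that randomizing a Gaussian critical value changes the set of models in which a test of moment inequalities is valid. For bounded disturbances, non-normality moves the expected maximum by at most a multiple of $b\log N$, and skewness moves the maximum that far. Randomization helps exactly when it covers this shift and the spread of the Gaussian maximum does not.

The constants are not optimized and are too large to calibrate $\beta$ in samples of ordinary size. I also do not claim that the size conditions under assumptions 2(b) and 2(c) are necessary.

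## A Appendix

Sections A.1 and A.2 prepare the proof of theorem 1, which is in section A.3. Section A.4 collects the remaining lemmas, and section A.5 proves theorems 2–4. The letter $C$ denotes constants that may change from line to line. The symbols $E^*$ and $P^*$ denote expectation and probability given the data.

Besides textbook inequalities, I use two published results.

- **Prékopa (1973).** If $\varphi(x,g)$ is jointly log-concave, then $\int\varphi(x,g)\,dg$ is log-concave in $x$.
- **Nazarov's inequality** (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1). The distribution function of the maximum of $N\ge2$ jointly Gaussian standard normal variables is Lipschitz with constant $C\sqrt{\log N}$.

### A.1 The Smoothed Maximum

For $\lambda>0$, let $F(x)=\lambda\log\sum_je^{x_j/\lambda}$. Then
$$\max_jx_j\le F(x)\le\max_jx_j+\lambda\log N.\tag{A.1}$$
The function $F$ is convex, and its derivatives of every positive order are bounded. Its gradient $\pi$ has coordinates $\pi_j=e^{(x_j-F(x))/\lambda}$, and its Hessian is $(\operatorname{diag}\pi-\pi\pi^\top)/\lambda$.

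For $u\in[0,1]$, define
$$\Psi_u(x)=EF(x+\sqrt u\,G),\quad Q=\nabla\Psi_u,\quad H=\nabla^2\Psi_u,\quad D=\operatorname{diag}Q,\quad J=HD^{-1}H.$$
The $Q_j$ are positive and sum to one. Gaussian integration by parts gives $\partial_u\Psi_u=\frac12\operatorname{tr}(\Omega H)$. Below, $\partial_v$ denotes the derivative in direction $v\in\mathbb R^N$.

**Lemma 1.** *For all $u\in[0,1]$ and $x,v,\delta\in\mathbb R^N$:*

*(a) $0\preceq H\preceq D/\lambda$ and $|\partial_\delta\log Q_j|\le2\|\delta\|/\lambda$;*

*(b) $e^{-4\|\delta\|/\lambda}J(x)\preceq J(x+\delta)\preceq e^{4\|\delta\|/\lambda}J(x)$;*

*(c) $|v^\top(H(x+\delta)-H(x))v|\le2\|\delta\|e^{4\|\delta\|/\lambda}\,v^\top J(x)v$.*

*Proof.* The bounds on $H$ follow from the formula for $\nabla^2F$. Next,
$$\partial_\delta\log\pi_j=\frac{\delta_j-\pi^\top\delta}{\lambda},\qquad\partial_\delta^2\log\pi_j=-\frac{\delta^\top\nabla^2F\,\delta}{\lambda}\ge-\frac{\|\delta\|^2}{\lambda^2}.$$
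Put $\ell_j=\log Q_j$. Let $E_j$ be expectation under the law of $G$ reweighted by $\pi_j(x+\sqrt uG)/Q_j(x)$. Then
$$\partial_\delta\ell_j=E_j[\partial_\delta\log\pi_j],\qquad\partial_\delta^2\ell_j=E_j[\partial_\delta^2\log\pi_j]+\operatorname{Var}_j(\partial_\delta\log\pi_j).$$
The first identity completes (a). Since $\pi_j$ is log-concave, Prékopa's theorem shows that $\ell_j$ is concave. Here I write $G=\Omega^{1/2}g$ with $g$ standard normal, so $\Omega$ may be singular. Together with the second identity, this gives
$$0\le-\partial_\delta^2\ell_j\le\|\delta\|^2/\lambda^2.\tag{A.2}$$

We have $\partial_v^2Q_j=Q_j[(\partial_v\ell_j)^2+\partial_v^2\ell_j]$, and these numbers sum to zero. Also $(Hv)_j=\partial_vQ_j$. Therefore
$$v^\top Jv=\sum_jQ_j(\partial_v\ell_j)^2=\sum_jQ_j(-\partial_v^2\ell_j),\qquad\sum_j|\partial_v^2Q_j|\le2v^\top Jv.\tag{A.3}$$

The Cauchy–Schwarz inequality for the positive semidefinite matrix $-\nabla^2\ell_j$ and (A.2) give
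$$|\partial_\delta\partial_v\ell_j|\le(-\partial_v^2\ell_j)^{1/2}\|\delta\|/\lambda.$$
Hence
$$\begin{aligned}|\partial_\delta(v^\top Jv)|&=\Big|\sum_jQ_j\big[\partial_\delta\ell_j\,(\partial_v\ell_j)^2+2\,\partial_v\ell_j\,\partial_\delta\partial_v\ell_j\big]\Big|\\&\le\frac{2\|\delta\|}\lambda\Big(v^\top Jv+\sum_jQ_j|\partial_v\ell_j|(-\partial_v^2\ell_j)^{1/2}\Big)\le\frac{4\|\delta\|}\lambda\,v^\top Jv.\end{aligned}$$
The last step uses the Cauchy–Schwarz inequality and (A.3). Gronwall's inequality along the segment from $x$ to $x+\delta$ gives (b).

Finally, $\partial_\delta(v^\top Hv)=\sum_j\delta_j\partial_v^2Q_j$. By (A.3), this is at most $2\|\delta\|v^\top Jv$ in absolute value. Integrating along the segment and using (b) gives (c). ∎

### A.2 A Change of Variables

For $|\eta|\le\lambda/4$ and $z\in\mathbb R^N$, consider the equation
$$z=x+\eta\log Q(x),\tag{A.4}$$
where the logarithm is taken coordinatewise.

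**Lemma 2.** *Equation (A.4) has a unique solution $x(z)$, and $\|x(z)-x(z')\|\le2\|z-z'\|$. The function $\Psi_u^\eta(z)=\Psi_u(x(z))$ is continuous in $(u,\eta,z)$, smooth in $(\eta,z)$, and jointly smooth for $u\in(0,1)$. With $Q$, $H$ and $J$ evaluated at $x(z)$:*

*(a) $\nabla\Psi_u^\eta=Q$, $\ \partial_u\Psi_u^\eta=\frac12\operatorname{tr}(\Omega H)$, and $0\le\partial_\eta\Psi_u^\eta\le\log N$;*

*(b) for $\eta=\pm\lambda/4$, $\ \pm(H-\nabla^2\Psi_u^\eta)\succeq(\lambda/5)J$.*

*Proof.* By lemma 1(a), the map $x\mapsto z-\eta\log Q(x)$ is a contraction in the maximum norm with constant $1/2$. This gives existence, uniqueness, the Lipschitz bound, and continuity in the parameters. The Jacobian $I+\eta D^{-1}H$ of the right side of (A.4) is invertible, so the implicit function theorem gives smoothness.

Let $(u,\eta,z)$ vary, and let $dQ$ be the total differential of $Q$. Then
$$dz=dx+(\log Q)\,d\eta+\eta D^{-1}dQ.$$
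Multiply by $Q^\top$. The last term drops out because $\sum_jdQ_j=0$. Thus
$$d\Psi_u^\eta=Q^\top dx+\tfrac12\operatorname{tr}(\Omega H)\,du=Q^\top dz-\Big(\sum_jQ_j\log Q_j\Big)d\eta+\tfrac12\operatorname{tr}(\Omega H)\,du.$$
The entropy of $Q$ lies in $[0,\log N]$, which proves (a).

Put $A=D^{-1/2}HD^{-1/2}$, so that $0\preceq A\preceq I/\lambda$ and $J=D^{1/2}A^2D^{1/2}$. Differentiating $Q(x(z))$ gives
$$\nabla^2\Psi_u^\eta=H(I+\eta D^{-1}H)^{-1}=D^{1/2}A(I+\eta A)^{-1}D^{1/2}.$$
Therefore
$$H-\nabla^2\Psi_u^\eta=\eta D^{1/2}A^2(I+\eta A)^{-1}D^{1/2}.$$
The matrix $(I+\eta A)^{-1}$ commutes with $A$ and has eigenvalues in $[4/5,4/3]$. This proves (b). ∎

### A.3 Proof of Theorem 1

*Part (a).* Fix $y$, and take $\lambda=160B$ and $\eta=\pm\lambda/4$. With $a=\sqrt{1-u}$, define
$$\phi(u)=E\,\Psi_u^\eta(y+aZ).$$
I show that $\pm\phi$ is nondecreasing.

The vector $Q$ and the matrices $H$, $J$ and $\nabla^2\Psi_u^\eta$ are bounded. Hence $\phi$ is continuous on $[0,1]$ and may be differentiated under the expectation on $(0,1)$. Fix such a $u$. For $t\in[0,1]$, put
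$$z_{it}=y+a(Z-\xi_i)+ta\xi_i,\qquad x_{it}=x(z_{it}).$$
Note that $z_{i1}=y+aZ$ for every $i$. Since $z_{i0}$ is independent of $\xi_i$ and $E\xi_i=0$,
$$E[\xi_i^\top\nabla\Psi_u^\eta(z_{i1})]=a\int_0^1E[\xi_i^\top\nabla^2\Psi_u^\eta(z_{it})\xi_i]\,dt.$$
Lemma 2(a) now gives
$$2\phi'(u)=\sum_i\int_0^1E\big[\operatorname{tr}(\Omega_iH(x_{i1}))-\xi_i^\top\nabla^2\Psi_u^\eta(z_{it})\xi_i\big]\,dt.\tag{A.5}$$

Write $H_i=H(x_{i0})$ and $J_i=J(x_{i0})$. Both are independent of $\xi_i$. Put $\rho_i=\|\xi_i\|$ and $k_i=4\rho_ie^{8\rho_i/\lambda}$. By lemma 2, $\|x_{it}-x_{i0}\|\le2\rho_i$. Lemma 1(c) therefore gives
$$\begin{aligned}|\operatorname{tr}(\Omega_i(H(x_{i1})-H_i))|&\le k_i\operatorname{tr}(\Omega_iJ_i),\\|\xi_i^\top(H(x_{it})-H_i)\xi_i|&\le k_i\,\xi_i^\top J_i\xi_i.\end{aligned}$$
Lemmas 2(b) and 1(b) give
$$\pm\xi_i^\top\big(H(x_{it})-\nabla^2\Psi_u^\eta(z_{it})\big)\xi_i\ge\frac\lambda5e^{-8\rho_i/\lambda}\,\xi_i^\top J_i\xi_i\ge\Big(\frac\lambda5-2\rho_i\Big)\xi_i^\top J_i\xi_i.$$
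By independence, $E\operatorname{tr}(\Omega_iH_i)=E[\xi_i^\top H_i\xi_i]$. Substituting these four relations into (A.5) yields
$$\pm2\phi'(u)\ge\sum_iE\Big[\Big(\frac\lambda5-2\rho_i-k_i\Big)\xi_i^\top J_i\xi_i-k_i\operatorname{tr}(\Omega_iJ_i)\Big].$$

Since $\rho_i\le Be^{\rho_i/(2B)}$ and $8/\lambda\le1/(2B)$, we have $k_i\le4Be^{\rho_i/B}$ and $2\rho_i+k_i\le6Be^{\rho_i/B}$. Condition on $J_i\succeq0$ and apply the two moment conditions. This gives
$$\pm2\phi'(u)\ge(32B-18B-12B)\sum_iE\operatorname{tr}(\Omega_iJ_i)\ge0.$$

It remains to compare the endpoints. Since $\Psi_u^0=\Psi_u$, lemma 2(a) shows that $\Psi_u^\eta-\Psi_u$ lies between $0$ and $\eta\log N$. For $\eta=\lambda/4$,
$$EF(y+Z)\le\phi(0)\le\phi(1)\le EF(y+G)+\tfrac\lambda4\log N.$$
For $\eta=-\lambda/4$,
$$EF(y+Z)\ge\phi(0)\ge\phi(1)\ge EF(y+G)-\tfrac\lambda4\log N.$$
By (A.1), $\Delta\le\frac54\lambda\log N=200B\log N$.

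*Truncation.* Suppose that $\xi_i=\xi_i'+\xi_i''$, where both terms are centered functions of $\xi_i$ and $\|\xi_i'\|\le2\tau$. Let $Z'$ and $Z''$ be the corresponding sums, and put $\sigma^2=\max_j\operatorname{Var}Z_j''$. Let $(G',G'')$ be centered Gaussian with the joint covariance of $(Z',Z'')$. Then $G'+G''$ has the law of $G$, and $E\max_j(\pm G_j'')\le\sigma\sqrt{2\log N}$. Applying part (a) to $Z'$ gives
$$\Delta\le400\tau\log N+\max_\pm E\max_j(\pm Z_j'')+\sigma\sqrt{2\log N}.\tag{A.6}$$

*Part (b).* Let $m_q=\sum_iE\|\xi_i\|^q$, which may be assumed positive and finite, and take $\tau=(m_q/\log N)^{1/q}$. Let $\xi_i''$ be the centered version of $\xi_i1\{\|\xi_i\|>\tau\}$. Then
$$E\|Z''\|\le2m_q\tau^{1-q}=2\tau\log N,\qquad\sigma^2\le m_q\tau^{2-q}=\tau^2\log N.$$
So (A.6) gives $\Delta\le404\tau\log N$.

*Part (c).* Take $\tau=4B\log n$, and let $\xi_{ij}''$ be the centered version of $v_{ij}=\xi_{ij}1\{|\xi_{ij}|>\tau\}$. Then
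$$E[v_{ij}^2e^{|v_{ij}|/(2B)}]\le CB^2e^{-\tau/(4B)}=CB^2/n.$$
Hence $\sigma\le CB$. The inequality $e^x-1-x\le x^2e^{|x|}/2$ also gives $\log Ee^{\pm Z_j''/(2B)}\le C$. It follows that $E\max_j(\pm Z_j'')\le2B(\log N+C)$, and (A.6) completes the proof. ∎

### A.4 Preliminary Technical Results

In lemmas 3 and 4, $M_G$ is the maximum of $N$ jointly Gaussian standard normal variables, and $\Gamma$ is the distribution function of $M_G-\beta U$.

**Lemma 3.** *The function $\Gamma$ is Lipschitz with constant $C/\omega$. Let $M$ be integrable and independent of $U$, and put $\chi(z)=|E(M-z)_+-E(M_G-z)_+|$. For all $x\in\mathbb R$ and $t>0$,*
$$|P\{M-\beta U\le x\}-\Gamma(x)|\le\frac{Ct}\omega+\frac1t\sum_{k=-1}^1E\chi(x+kt+\beta U).\tag{A.7}$$
*If $\beta>0$, the left side is also at most $C\sup_z\chi(z)/\beta$. The constants depend only on $g_0$.*

*Proof.* Nazarov's inequality gives the Lipschitz constant $C\sqrt{\log N}$, and the bounded density of $U$ gives $C/\beta$. The smaller of the two is at most $2C/\omega$.

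For any real $v$,
$$\frac{(v-x)_+-(v-x-t)_+}t\le1\{v>x\}\le\frac{(v-x+t)_+-(v-x)_+}t.$$
Both bounds lie in $[0,1]$ and equal the indicator outside $[x-t,x+t]$. Take expectations at $v=M-\beta U$ and $v=M_G-\beta U$, and use the Lipschitz bound. This gives (A.7).

The last claim follows from $P\{M-\beta U\le x\}=Eg_0((M-x)/\beta)$ and the identity $g_0(v)=1+\int_0^1(v-s)_+\,g_0''(s)\,ds$. ∎

**Lemma 4.** *Let $M$ and $\hat M$ be functions of the data with $\hat M=M+o_p(\omega)$. Let $\mathcal E$ be an event determined by the data with $P(\mathcal E)\to1$. Suppose that*
$$\sup_z|E(M-z)_+-E(M_G-z)_+|=o(\omega),$$
$$\sup_zE\big[1_{\mathcal E}\,|E^*(T^*-z)_+-E(M_G-z)_+|\big]=o(\omega).$$
*Then $P\{\hat M>\hat c+\beta U\}\to\alpha$.*

*Proof.* Use (A.7) with $t/\omega\to0$ slowly enough. Together with the Lipschitz bound on $\Gamma$, this gives
$$\sup_x|P\{\hat M-\beta U\le x\}-\Gamma(x)|\to0.$$
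Let $\hat\Gamma$ be the distribution function of $T^*-\beta U$ given the data. Applying (A.7) conditionally on the data gives $\sup_xE[1_{\mathcal E}|\hat\Gamma(x)-\Gamma(x)|]\to0$.

For small $\gamma>0$, choose $x_\pm$ with $\Gamma(x_\pm)=1-\alpha\pm\gamma$. Then $x_-\le\hat c\le x_+$ with probability tending to one. So $P\{\hat M>\hat c+\beta U\}$ is within $\gamma+o(1)$ of $\alpha$. ∎

**Lemma 5.** *In the setting of section 4.2, let $\|\xi_i\|\le B$, and let $\zeta=(\zeta_1,\dots,\zeta_n)$ be an independent standard normal vector. For $y\in\mathbb R^N$, put $W=E^*\max_j(y_j+\sum_i\zeta_i\xi_{ij})$. Then*
$$E\big|W-E\max_j(y_j+G_j)\big|\le402B\log N.$$

*Proof.* We have $Ee^{|\zeta_i|/2}\le2e^{1/8}<3$ and $E[\zeta_i^2e^{|\zeta_i|/2}]\le\frac52e^{1/8}<3$. So theorem 1(a) applies to the vectors $\zeta_i\xi_i$ with $2B$ in place of $B$. It gives
$$|EW-E\max_j(y_j+G_j)|\le400B\log N.$$

It remains to bound the variance of $W$. Let $\hat\jmath$ be the smallest maximizing index in the definition of $W$. Put $p_j=P^*\{\hat\jmath=j\}$, and for $p_j>0$ put $v_j=E^*[\zeta\mid\hat\jmath=j]\in\mathbb R^n$. With $|\cdot|$ the Euclidean norm, Jensen's inequality gives
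$$e^{|v_j|^2}\le E^*[e^{v_j^\top\zeta}\mid\hat\jmath=j]\le e^{|v_j|^2/2}/p_j.$$
Hence $|v_j|^2\le2\log(1/p_j)$.

Let $W_i$ be $W$ with $\xi_i$ replaced by zero. Then
$$0\le W-W_i\le E^*[\zeta_i\xi_{i\hat\jmath}]=\sum_jp_j\xi_{ij}v_{ji}.$$
The first inequality is Jensen's. The second follows by evaluating the maximum that defines $W_i$ at $\hat\jmath$. Therefore
$$\sum_i(W-W_i)^2\le B^2\sum_jp_j|v_j|^2\le2B^2\log N.$$
The Efron–Stein inequality gives $\operatorname{Var}W\le2B^2\log N\le(2B\log N)^2$. ∎

The last lemma is a version of Cramér's classical tilting argument.

**Lemma 6.** *Let $Z=\sum_ia_i\epsilon_i$, where the $\epsilon_i$ are i.i.d. from a fixed bounded distribution with mean 0, variance 1 and third moment $\kappa$. Suppose that $0\le a_i\le b$ and $\sum_ia_i^2=1$, and put $\kappa_Z=\kappa\sum_ia_i^3$. If $x\to\infty$ and $bx\to0$, there is*
$$x_*=x+\kappa_Zx^2/6+O(b^2x^3)$$
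*such that eventually $P\{x_*<Z\le x_*+1\}\ge e^{-x^2/2}/(9x)$. Both statements are uniform in the weights.*

*Proof.* Let $\Lambda(t)=\log Ee^{tZ}$. For $0\le t\le2x$, Taylor's formula gives
$$\Lambda(t)=\frac{t^2}2+\frac{\kappa_Zt^3}6+O(b^2t^4),\qquad\Lambda'(t)=t+\frac{\kappa_Zt^2}2+O(b^2t^3),\qquad\Lambda''(t)=1+O(bt),$$
with $\kappa_Z=O(b)$. By continuity, some $t\in[x/2,2x]$ solves $t\Lambda'(t)-\Lambda(t)=x^2/2$. The expansions give $t=x-\kappa_Zx^2/3+O(b^2x^3)$. So $x_*=\Lambda'(t)$ has the stated form.

Let $P_t$ be the measure with density $e^{tZ-\Lambda(t)}$. Under $P_t$, the variable $Z$ is a sum of independent terms bounded by $Cb$, with mean $x_*$ and variance $1+o(1)$. The Berry–Esseen error is $O(b)=o(1/x)$. Hence $P_t\{x_*<Z\le x_*+1/t\}\ge1/(3x)$ eventually. On this event, $dP/dP_t\ge e^{-x^2/2-1}$. The claim follows because $3e<9$. ∎

### A.5 Proofs of Theorems 2–4

*Proof of Theorem 2.* Let $\xi_{is}=w_{is}\varepsilon_{i,j(s)}/V_s$, and define $Z$ and $G$ as in section 4.2. Their coordinates have unit variances. Put $M=\max_sZ_s$ and $M_G=\max_sG_s$.

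The vector $\xi_i$ is a linear function of $\varepsilon_i$, and $|\xi_{is}|\le b|\varepsilon_{i,j(s)}|$. So each case of assumption 2 implies the corresponding case of theorem 1, with $B=Lb$ in (a) and (c). Append a zero coordinate to every $\xi_i$ and take $y=(-z,\dots,-z,0)$. This gives
$$\sup_z|E(M-z)_+-E(M_G-z)_+|\le Cr_n.\tag{A.8}$$
Since the weights are nonnegative, $f\le0$ implies $\hat T\le\hat M:=\max_sZ_sV_s/\hat V_s$, with equality if $f=0$.

For (i), $\hat M=M$ and $\Gamma(\hat c)=1-\alpha$. Apply both bounds of lemma 3, with $t=\sqrt{r_n\omega}$ in (A.7).

For (ii), choose $\delta_n=o((\log N)^{-2})$ so that the event
$$\mathcal E=\Big\{\max_{i,j,k}|\hat\Sigma_{i,jk}-\Sigma_{i,jk}|\le\delta_n\Big\}$$
has probability tending to one. The Cauchy–Schwarz inequality gives $\sum_iw_{is}w_{is'}\le V_sV_{s'}/\underline\sigma^2$. So on $\mathcal E$ we have $\max_s|V_s/\hat V_s-1|\le C\delta_n$, and the covariance matrix of the simulated vector $\hat G$ differs from $\Omega$ by at most $C\delta_n$ in each entry.

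Theorem 1 applied to $(Z,-Z)$ gives $E\|Z\|\le C(\sqrt{\log N}+r_n)$. Hence $\hat M-M=o_p(\omega)$.

Next I compare $\hat G$ with $G$ as in Chatterjee (2005b), again appending a zero coordinate. The entries of $\nabla^2F$ have absolute sum at most $2/\lambda$. Differentiating $E^*F(y+\sqrt u\,\hat G+\sqrt{1-u}\,G)$ in $u$, with $G$ independent of $\hat G$ and the data, shows that on $\mathcal E$,
$$|E^*F(y+\hat G)-EF(y+G)|\le C\delta_n/\lambda.$$
Use (A.1) with $\lambda=(\delta_n/\log N)^{1/2}$. On $\mathcal E$, this gives
$$\sup_z|E^*(T^*-z)_+-E(M_G-z)_+|\le C(\delta_n\log N)^{1/2}=o(\omega).$$
Lemma 4 completes the proof. ∎

*Proof of Theorem 3.* Work along a subsequence on which $b\log N\ge\nu\omega$ for a constant $\nu>0$. In case (i), this eventually holds along the whole sequence for every $\nu$. Fix $A>1$, and define $x>0$ by $Ne^{-x^2/2}/x=A$. Then $x^2\sim2\log N$ and $bx\to0$.

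Every simulated coordinate is conditionally standard normal. The union bound gives $P^*\{T^*>x+\log(A/\alpha)/x\}\le\alpha$. Hence eventually
$$\hat c+\beta U\le x+\big(1+\log(A/\alpha)\big)\omega.\tag{A.9}$$

For $s\in S_0$, the weights $a_i=w_{is}/V_s$ satisfy $\sum_ia_i^2=1$, and at most $C_0/b^2$ of them are nonzero. Hölder's inequality gives $\sum_ia_i^3\ge b/\sqrt{C_0}$. The variables $Z_s$, $s\in S_0$, are independent. So by lemma 6, for large $n$ and with probability at least $1-e^{-A/(9C_0)}$, some $s\in S_0$ satisfies
$$x+\frac{\kappa\nu}{7\sqrt{C_0}}\,\omega\le x+\frac{\kappa bx^2}{7\sqrt{C_0}}\le Z_s\le2x.$$
By assumption 3, replacing $V_s$ with $\hat V_s$ changes this coordinate by $o_p(\omega)$.

Comparing with (A.9), the rejection probability is at least $1-e^{-A/(9C_0)}-o(1)$ whenever
$$\kappa\nu>7\sqrt{C_0}\,\big(2+\log(A/\alpha)\big).$$
Take $A$ large. Then take $\nu$ large in case (i), or $\kappa$ large in case (ii). ∎

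*Proof of Theorem 4.* (i) By scale invariance, assume $\sigma_j=1$. When $\mu\le0$, replacing $Y_i$ by $Y_i-\mu$ does not decrease $\hat T$ and leaves $T^*$ unchanged. So assume $\mu=0$.

Put $\xi_i=Y_i/\sqrt n$, $M=\max_j\sum_i\xi_{ij}$ and $M^*=\max_j\sum_i\zeta_i\xi_{ij}$. Inequality (A.8) holds with $r_n=L\log N/\sqrt n=o(\omega)$. By Hoeffding's inequality, the event
$$\mathcal E=\Big\{\max_j|\bar Y_j|+\max_j|1/\hat\sigma_j-1|\le C\sqrt{\log N/n}\Big\}$$
has probability tending to one if $C$ is large.

Since $E^*\|\sum_i\zeta_i\xi_i\|\le L\sqrt{2\log(2N)}$, on $\mathcal E$ we have
$$|\hat T-M|+E^*|T^*-M^*|\le C\log N/\sqrt n.$$
Lemma 5, with a zero coordinate appended, gives
$$\sup_zE|E^*(M^*-z)_+-E(M_G-z)_+|\le C\log N/\sqrt n.$$
Now apply lemma 4 with $\hat M=\hat T$.

(ii) Take the two-point distribution with mean 0, variance 1 and third moment $\kappa<0$. Its two values solve $Y^2=1+\kappa Y$. With $Z_j=\sqrt n\,\bar Y_j$, it follows that
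$$\hat\sigma_j^2=1-|\kappa|Z_j/\sqrt n-Z_j^2/n.$$
All $\hat\sigma_j$ are positive with probability tending to one, because $\log N=o(n)$.

Work along a subsequence with $\log N\ge\nu\omega\sqrt n$, and define $x$ as in the proof of theorem 3. Inequality (A.9) still holds. By lemma 6, with probability at least $1-e^{-A/9}$ some $Z_j$ lies in $(x_*,x_*+1]$, where $x_*=x-(|\kappa|/6+o(1))x^2/\sqrt n$. Since $(1-t)^{-1/2}\ge1+t/2$, this coordinate satisfies
$$\frac{Z_j}{\hat\sigma_j}\ge x_*+\frac{|\kappa|x_*^2}{2\sqrt n}=x+\Big(\frac{|\kappa|}3+o(1)\Big)\frac{x^2}{\sqrt n}\ge x+\frac{|\kappa|\nu}{3}\,\omega$$
for large $n$. Taking $A$ and then $|\kappa|$ large completes the proof. ∎
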